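# Sharp Total Variation Distance between the Ginibre Symmetry Classes in the Complex Bulk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Away from the real axis, the bulk eigenvalues of real, complex and symplectic Ginibre matrices have the same limiting local correlations. We determine how far this agreement extends, by comparing in total variation the joint laws of all eigenvalues in a window. Scale the $n$ eigenvalues to the unit disc, and take a disc of radius $r$ around a fixed bulk point at height $y_0>0$. For $n^{-1/2}\ll r\ll1$ the distance of the symplectic or real ensemble from the complex one is asymptotic to $r^2/(8\sqrt\pi\,y_0^2)$. On the microscopic scale it is $O(1/n)$. For a fixed Lipschitz window in the upper half-disc, away from its boundary, the three laws are mutually contiguous and their distances have explicit limits in $(0,1)$. These are given by the hyperbolic torsional rigidity of the window, together with a theta function if it has holes. For the complex and symplectic classes the results hold for confining, conjugation-symmetric $C^2$ potentials, on simply connected parts of the bulk in the upper half-plane.

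---

***Introduction.*** Which symmetries of a quantum system can be read off from its spectrum? For closed systems, level spacings are expected to separate integrable from chaotic dynamics [1,2], and in the chaotic case to reveal the Dyson class. For dissipative systems the spectrum is complex. Grobe, Haake and Sommers [3] found the spacings of the complex Ginibre ensemble (GinUE) [4], although their eigenvalues came in conjugate pairs, as in the real and symplectic ensembles (GinOE, GinSE).

The explanation is that the three ensembles have the same limiting $k$-point functions at non-real bulk points. This is due to Borodin and Sinclair for the GinOE [5], and to Akemann, Kieburg, Mielke and Prosen (AKMP) for the GinSE [6]. Scaling limits of further solvable symplectic models followed, see [7] and the review [8]. Recently Atacan, Aygün and Lee [9] gave a rigorous treatment of the complex bulk and edge for products of induced GinSE matrices. The GinUE limit also holds for normal matrices [10,11] and for real or complex matrices with i.i.d. entries [12].

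These limits concern a bounded number of eigenvalues. On larger scales particular observables have been studied, such as smallest gaps [13], number variances [14] and linear statistics, whose mean contains a term in $1/y^2$ for real matrices [15]. Such results do not decide whether some other observable of the bulk eigenvalues identifies the class.

We answer this question for all observables at once. First, the eigenvalues in a bulk window depend on the ensemble only through a local weight, up to an error $e^{-c\sqrt n}$. Second, the universality of AKMP holds in total variation on discs of any radius $r\to0$, and we find the exact rate. Third, this range is optimal: for macroscopic windows we compute the nonzero limit of the distance and the likelihood ratio. No skew-orthogonal polynomials are used, which is why general potentials can be treated. Complete proofs are in the supplement.

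***Ensembles and Windows.*** Write $z=x+iy$, and let $\Delta$ be the Laplacian. Let $V\in C^2(\mathbb C)$ be real, with $V(\bar z)=V(z)$ and $V(z)/\log|z|\to\infty$. Its equilibrium measure $\mu$ has compact support and density $\Delta V/4\pi$ there [16]. The *bulk* is the part of the interior of the support where $\Delta V>0$. For $V=|z|^2$ it is the unit disc.

We consider four ensembles of eigenvalues $\lambda_1,\dots,\lambda_n$, each carrying an *index* $a$. In (b) and (c) the spectrum is symmetric under conjugation, and $z_j$ runs over the eigenvalues with $y_j>0$.

**(a)** The normal matrix ensemble, $a=0$, has density proportional to
$$\prod_{k<l}|\lambda_k-\lambda_l|^2\prod_ke^{-nV(\lambda_k)}.$$
For $V=|z|^2$ it is the GinUE.

**(b)** The symplectic ensemble, $a=1$, has $n/2$ conjugate pairs with density proportional to
$$\prod_{k<l}|\lambda_k-\lambda_l|\prod_jy_j\,e^{-nV(z_j)}.$$
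For $V=|z|^2$ it is the GinSE. Here $n$ is even.

**(c)** The GinOE has $a=-1$ and $V=|z|^2$. Given the number of real eigenvalues, its density is proportional to [17]
$$\prod_{k<l}|\lambda_k-\lambda_l|\prod_{\lambda_k\in\mathbb R}e^{-n\lambda_k^2/2}\prod_je^{-n|z_j|^2+2ny_j^2}\operatorname{erfc}(\sqrt{2n}\,y_j).$$

**(d)** Multiplying (a) by $\prod_k|\operatorname{Im}\lambda_k|$ gives a determinantal ensemble with $a=1$.

Only two properties of these models matter. Fix a simply connected domain $\mathcal B$ in the upper half-plane. A sequence $\mathbb P=\mathbb P_n$ of laws of at most $n$ points is *admissible on $\mathcal B$ with index $a$* if the following hold.

**(H1)** There are $\iota\in\{0,1\}$, a function $V\in C^2(\mathcal B)$ with $\Delta V>0$, and functions $g_n\to a\log y$ in $C^2_{\rm loc}(\mathcal B)$ with the following property. For each open $\Omega\Subset\mathcal B$, given the points outside $\Omega$ and the number $M$ inside, the points inside have density proportional to
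$$\prod_{i<j}|z_i-z_j|^2\prod_{i,j=1}^M|z_i-\bar z_j|^{\iota}\prod_{j=1}^M|F(z_j)|^2e^{-nV(z_j)+g_n(z_j)}.\tag{1}$$
Here $F$ is a polynomial of degree at most $n$, without zeros in $\Omega$, which may depend on the conditioning.

**(H2)** Each fixed open disc in $\mathcal B$ is empty with probability $O(e^{-c\sqrt n})$, for some $c>0$ depending on the disc.

Appendix A shows that (a)–(d) are admissible whenever $\mathcal B$ lies in the bulk.

For a window $D$, let $\mathcal F_D$ be the $\sigma$-field generated by the points in $D$, and put
$$d_D(\mathbb P,\mathbb P')=\sup_{E\in\mathcal F_D}|\mathbb P(E)-\mathbb P'(E)|.$$
With equal prior weights, the best test based on the eigenvalues of one matrix in $D$ picks the right ensemble with probability $(1+d_D)/2$. We write $X(f)=\sum_jf(z_j)$ and $\hat X(f)=X(f)-\mathbb EX(f)$.

***Distance between Symmetry Classes.*** In all three theorems $\mathbb P$ and $\mathbb P'$ are admissible on $\mathcal B$, their potentials satisfy $\Delta V=\Delta V'$ on $\mathcal B$, and $\alpha=a'-a$.

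**Theorem 1.** *If $g_n=g_n'$, then for every compact $D\subset\mathcal B$ there are $c,C>0$ such that*
$$d_D(\mathbb P,\mathbb P')\le Ce^{-c\sqrt n}.$$

In particular, on a macroscopic bulk window the Pfaffian ensemble (b) equals the determinantal ensemble (d) up to this error.

**Theorem 2.** *Fix $z_0=x_0+iy_0\in\mathcal B$. If $r=r_n\to0$ and $r\sqrt n\to\infty$, then*
$$d_{B(z_0,r)}(\mathbb P,\mathbb P')=\Big(\frac{|\alpha|}{8\sqrt\pi\,y_0^2}+o(1)\Big)r^2.\tag{2}$$
*For $r=R/\sqrt n$ with fixed $R$, the distance is $O(1/n)$. This order is exact if $\alpha\ne0$ and $R$ is large enough.*

Now let $D\Subset\mathcal B$ be a fixed nonempty open set with Lipschitz boundary. Its holes $D_1,\dots,D_J$ are the bounded components of $\mathbb C\setminus\bar D$. Define continuous functions $\omega_0,\dots,\omega_J$ as follows.

- $-\Delta\omega_0=y^{-2}$ in $D$, and $\omega_0=0$ outside $D$.
- For $j\ge1$, $\omega_j$ is harmonic in $D$, equals $1$ on $D_j$, and vanishes on the other components of $\mathbb C\setminus\bar D$.

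Put
$$\Gamma_{jk}=\frac1{4\pi}\int_D\nabla\omega_j\cdot\nabla\omega_k,\qquad b_j=\frac1{4\pi}\int_{y>0}\frac{\omega_j}{y^2},\qquad \sigma^2=\Gamma_{00}=b_0.$$
The number $4\pi\sigma^2$ is the torsional rigidity of $D$ in the hyperbolic metric $|dz|/y$. Let $\gamma$ be the centred Gaussian density on $\mathbb R^{J+1}$ with covariance $\Gamma$, and let
$$\Theta(t)=\sum_{k\in\{0\}\times\mathbb Z^J}\gamma(t+k).$$

**Theorem 3.** *The restrictions of $\mathbb P$ and $\mathbb P'$ to $\mathcal F_D$ are mutually contiguous: for $E_n\in\mathcal F_D$, $\mathbb P(E_n)\to0$ if and only if $\mathbb P'(E_n)\to0$. Moreover,*
$$\lim_{n\to\infty}d_D(\mathbb P,\mathbb P')=\frac12\int_{\mathbb R\times[0,1]^J}|\Theta(t-\alpha b)-\Theta(t)|\,dt.\tag{3}$$
*With $Y=(\hat X(\omega_j))_{j=0}^J$ centred under $\mathbb P$, the likelihood ratio satisfies*
$$\frac{d\mathbb P'}{d\mathbb P}\Big|_{\mathcal F_D}-\frac{\Theta(Y-\alpha b)}{\Theta(Y)}\longrightarrow0\quad\text{in }\mathbb P\text{-probability}.\tag{4}$$
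*If $D$ has no holes, the limit in (3) is $\operatorname{erf}(|\alpha|\sigma/\sqrt8)$.*

Thus for a window without holes the single linear statistic $X(\omega_0)$ asymptotically carries all information on the class. Each hole adds one statistic, which can be observed from $D$ only modulo one.

***Comparing the Three Ginibre Ensembles.*** For $D=B(z_0,r)$ we pass to the disc model of the hyperbolic plane, where $D$ becomes $\{|\zeta|<s\}$. There $\omega_0=\log[(1-|\zeta|^2)/(1-s^2)]$, and so
$$\sigma^2=\int_0^{s^2}\frac{t\,dt}{(1-t)^2}=h-\log(1+h),\qquad h=\frac12\Big(\frac{y_0}{\sqrt{y_0^2-r^2}}-1\Big).\tag{5}$$
Here $4\pi h=4\pi s^2/(1-s^2)$ is the hyperbolic area of $D$.

| $r$ | share of upper half-disc | GinUE vs. GinSE or GinOE | GinOE vs. GinSE |
|---|---|---|---|
| 0.30 | 18% | 0.034 | 0.068 |
| 0.40 | 32% | 0.085 | 0.169 |
| 0.48 | 46% | 0.265 | 0.502 |

*Table I. The limit (3) for discs centred at $i/2$, evaluated from (5).*

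Even when the disc contains a third of the eigenvalues in the upper half-plane, the best test between GinSE and GinUE succeeds with limiting probability about $0.54$. As $r\uparrow y_0$, however, $\sigma$ diverges. Since $d_D$ increases with $D$, the distance on the whole open upper half-disc tends to one.

Contiguity also transfers results. Any property of the GinUE eigenvalues in $D$ that holds with probability tending to one holds for the other two ensembles. An example is the localisation of the largest bulk gap implied by [18].

***Mirror Charges and Screening.*** The following picture is only a guide to the proofs. The middle factor in (1) is an interaction with mirror charges [19]. Its potential is harmonic in the window, as is $\log|F|^2$, and a Coulomb gas screens harmonic potentials. What remains is the weight $y^a$, which shifts the density by $a/(4\pi y^2)$. The fluctuations of $X(f)$ are Gaussian with variance $\frac1{4\pi}\int|\nabla f|^2$ [10,11,20]. Maximising the ratio of shift to standard deviation over $f$ supported in $D$ selects $\omega_0$ and gives $|\alpha|\sigma$. The main work is to show that screening holds for every event, so that no nonlinear statistic is overlooked.

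Several tools are borrowed. Conditioning on the exterior of a region is used for the plasma in [21]. The route from $\bar\partial$-estimates to kernel decay and Gaussian fluctuations follows Berman [10]. Götze and Venker [22] treated an additional pair interaction on the line by Gaussian linearisation and analytic continuation. The dependence of Bergman processes on periods around holes appears in [23]. The passage to a limiting test is Le Cam's method [24].

***Conclusions.*** On discs around a fixed non-real bulk point, the three Ginibre ensembles become indistinguishable exactly when the radius tends to zero. On macroscopic windows a finite amount of information about the class survives, and it does not depend on the potential.

Windows that meet the spectral edge are not covered. Neither are matrices with non-Gaussian independent entries, for which (1) is unavailable. It would also be interesting to test the statistic $X(\omega_0)$ on spectra of Liouville operators.

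---

# Supplementary Material

Integrals without a specified measure are with respect to area. The constants $c,C>0$ may change from line to line, and $n$ is large.

## Appendix A: Admissibility of the Ensembles

For (a) and (d), property (H1) holds with $\iota=0$, $g_n=a\log y$, and $F(z)=\prod_{\lambda_k\notin\Omega}(z-\lambda_k)$.

For (b) and (c), take $\iota=1$. Let $F$ be the characteristic polynomial with the factors $(z-z_j)(z-\bar z_j)$, $z_j\in\Omega$, removed. In (b) we have $g_n=\log y$. In (c), the integral representation of erfc gives, up to an additive constant,
$$g_n=-\log y+\log\int_0^\infty e^{-t-t^2/(8ny^2)}dt,$$
which tends to $-\log y$ in $C^2_{\rm loc}$.

For (H2), let $B$ be an open disc in the bulk. The GinOE empirical measure satisfies a large deviation principle at speed $n^2$, with a good rate function that vanishes only at the circular law [25]. The set $\{\nu:\nu(B)=0\}$ is closed, so its probability is at most $e^{-cn^2}$.

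For the other models put
$$\mathcal E(z,z')=-\log|z-z'|+\tfrac12V(z)+\tfrac12V(z'),\qquad I(\nu)=\iint\mathcal E\,d\nu\,d\nu.$$
The unique minimiser of $I$ is $\mu$. The densities have the form
$$Z^{-1}\exp\Big(-\theta\sum_{k\ne l}\mathcal E(\lambda_k,\lambda_l)\Big)\prod_j|y_j|^ae^{-V(z_j)}.$$
In (a) and (d), $\theta=1$ and $z_j$ runs over all eigenvalues. In (b), $\theta=1/2$.

The measure $\mu$ is symmetric, with bounded density and compact support. Jensen's inequality for independent samples from $\mu$, folded to the upper half-plane in case (b), gives $\log Z\ge-\theta n^2I(\mu)-O(n)$. By the weighted Fekete theorem [26, Thm. III.1.3],
$$n^{-2}\min_{\lambda_k\notin B}\sum_{k\ne l}\mathcal E(\lambda_k,\lambda_l)\longrightarrow\min_{\nu(B)=0}I(\nu)>I(\mu).$$
As $|y|^ae^{-V}$ is integrable, $B$ is empty with probability at most $e^{-cn^2}$.

## Appendix B: Screening in the Bulk

Fix a smoothly bounded open set $\Omega_0$, a compact set $L$, and a finite union of open discs $\Omega$, such that
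$$\bar\Omega_0\subset\operatorname{int}L,\qquad L\subset\Omega\Subset\mathcal B.$$
Any compact subset of $\mathcal B$ can be placed inside $\Omega_0$. Let $\mathcal H$ be the real space $H_0^1(\Omega_0)$, with scalar product $\langle f,g\rangle=\frac1{4\pi}\int\nabla f\cdot\nabla g$ and norm $\|\cdot\|_\nabla$.

### 1. Determinantal Ensembles

We first recall the standard structure. A *polynomial ensemble* $\mathbb Q$ consists of $1\le M\le n$ points in $\Omega$, with density proportional to $\prod_{i<j}|z_i-z_j|^2\prod_jw(z_j)$, where $w=e^{-\varphi}$. Let $P$ be the orthogonal projection of $L^2(\Omega,w)$ onto the polynomials of degree less than $M$, and let $K$ be its kernel. The process is determinantal, with kernel and density
$$\mathsf K(z,z')=K(z,z')\sqrt{w(z)w(z')},\qquad\rho(z)=\mathsf K(z,z).$$
We have $K(z,z)=\max|p(z)|^2$ over polynomials of degree less than $M$ with $\|p\|_w=1$. Also,
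$$\mathbb E|\hat X(f)|^2=\|(1-P)fP\|_{\rm HS}^2=\frac12\iint|f(z)-f(z')|^2|\mathsf K(z,z')|^2.\tag{B1}$$
The ensemble with weight $we^\psi$ is denoted by $\mathbb Q^\psi$. For bounded real $f$,
$$\frac{d^2}{dt^2}\log\mathbb E_{\mathbb Q}e^{t\hat X(f)}=\operatorname{Var}_{\mathbb Q^{tf}}X(f).\tag{B2}$$

We use Hörmander's theorem [27] in the following form. If $\phi\in C^2(\mathbb C)$, $\Delta\phi>0$ and $f\in C_c^1(\mathbb C)$, then there is $v$ with $\bar\partial v=\bar\partial f$ and $\int|v|^2e^{-\phi}\le\int4|\bar\partial f|^2e^{-\phi}/\Delta\phi$.

Call $\mathbb Q$ *$A$-regular* if $\varphi=W-\log|F|^2$, with $F$ as in (H1), $W\in C^2(\Omega)$, and
$$|\nabla W|+|\nabla^2W|\le An,\qquad\Delta W\ge n/A.$$
The first two derivatives of $\varphi$ are then $O(n)$ on compact subsets of $\Omega$. The first lemma shows that the absence of macroscopic empty regions already implies a sharp approximation property.

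**Lemma 1.** *Given $A$, there is $\delta>0$ with the following property for large $n$. Suppose $\mathbb Q$ is $A$-regular and every disc of radius $\delta$ in $\Omega$ contains a point where $\rho\ge e^{-\delta n}$. Then every $f\in C^1$ supported in $L$ satisfies*
$$\|f-Pf\|_w^2\le\int\frac{4|\bar\partial f|^2}{\Delta\varphi}\,w.\tag{B3}$$

*Proof.* Choose $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$ and $\chi=1$ near $L$. Let $L'\subset\Omega$ be a compact neighbourhood of its support. Take $s>0$ small and $\delta=s^2$. The constants below do not depend on $s$, provided $n\ge n_0(s)$.

The function $u(z)=\log K(z,z)$ is smooth and subharmonic on $\mathbb C$. Each $z\in\Omega$ lies in a disc $B\subset\Omega$ of radius $s$. For $\deg p<M$, expand $pF$ in monomials about the centre of $B$. Cauchy–Schwarz gives, for $|z'-z|\le3\delta$,
$$|pF|^2(z')\le\frac{(2n+1)^2}{\pi s^2}(1+3s)^{4n}\int_B|pF|^2\le e^{W(z)+Cns}\|p\|_w^2.$$
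Hence
$$u(z')+\log|F(z')|^2\le W(z)+Cns.\tag{B4}$$
Let $u_\delta$ be the convolution of $u$ with a standard radial mollifier of radius $\delta$. Averaging (B4), and using that $\log|F|$ is subharmonic, gives $u_\delta\le\varphi+Cns$ on all of $\Omega$.

Now let $z\in L'$. By (B4), $u$ is at most the constant $U=\varphi(z)+Cns$ on $B(z,3\delta)$. By hypothesis, some $z'\in B(z,\delta)$ has $u(z')\ge\varphi(z')-\delta n\ge U-C'ns$. The function $U-u$ is nonnegative and superharmonic on $B(z',2\delta)\supset B(z,\delta)$. Therefore
$$U-u_\delta(z)\le C\delta^{-2}\int_{B(z',2\delta)}(U-u)\le C\,(U-u(z'))\le Cns.$$
So $\tilde u=u_\delta+\log(1+|z|^2)$ is strictly subharmonic and satisfies, with $\eta=Cs$,
$$\tilde u\le\varphi+\eta n\ \text{ on }\Omega,\qquad\tilde u\ge\varphi-\eta n\ \text{ on }L'.$$

Fix $s$ so small that $4\eta\|\Delta\chi\|_\infty<1/A$. Put $\widetilde\max(t,t')=\frac12(t+t'+\vartheta(t-t'))$, where $\vartheta$ is smooth and convex, and $\vartheta(t)=|t|$ for $|t|\ge1$. This function is convex and nondecreasing in each argument. Define
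$$\phi=\widetilde\max\big(\tilde u-2\eta n,\ \varphi-4\eta n(1-\chi)\big)\ \text{ on }L',\qquad\phi=\tilde u-2\eta n\ \text{ elsewhere}.$$
Where $\chi=0$ in $L'$, the first argument exceeds the second by at least $\eta n\ge1$, so the two definitions match. Both arguments have positive Laplacian. Thus $\phi\in C^2(\mathbb C)$ and $\Delta\phi>0$. Furthermore, $\phi\le\varphi$ on $\Omega$, $\phi=\varphi$ near $L$, and $\phi\le M\log(1+|z|^2)+\text{const}$.

Take $v$ from Hörmander's theorem. The entire function $f-v$ is square integrable against $(1+|z|^2)^{-M}$, so it is a polynomial of degree less than $M$. Since $w\le e^{-\phi}$, (B3) follows. ∎

Fix $A$, and take $\delta$ from Lemma 1 applied with $2A$. A sequence $\mathbb Q=\mathbb Q_n$ is called *filled* if

- it is $(A+o(1))$-regular;
- $\Delta\varphi/n\to\Delta V$ uniformly on $\Omega$;
- $\sup_B\rho\ge e^{-o(n)}$, uniformly over discs $B\subset\Omega$ of radius $\delta$.

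Tilting by $\psi$ changes $\rho$ by at most a factor $e^{2\|\psi\|_\infty}$. Hence a filled sequence remains filled under tilts with $\|\psi\|_{C^2}=o(n)$. Likewise there is $\kappa>0$ such that (B3) holds for $\mathbb Q^\psi$ whenever $\|\psi\|_{C^2}\le\kappa n$.

The results below hold for arbitrary filled sequences, with constants depending only on $A$ and the fixed sets. They are therefore uniform over families in which the above $o$-terms are uniform.

Next we insert a weight into (B3), by the twisting argument of [28].

**Lemma 2.** *Let $\mathbb Q$ be filled and $\kappa$ small enough. Let $f\in C^1$ and a real $\psi\in C^2$ be supported in $L$, with $\|\psi\|_{C^2}\le\kappa n$ and $|\nabla\psi|\le\kappa\sqrt n$. Then*
$$\int|f-Pf|^2e^\psi w\le\frac Cn\int|\bar\partial f|^2e^\psi w.\tag{B5}$$

*Proof.* Put $v=f-Pf$. Then $ve^\psi$ is orthogonal to the polynomials of degree less than $M$ in $L^2(e^{-\psi}w)$. The function $ve^\psi+Pf=fe^\psi+(1-e^\psi)Pf$ is supported in $L$. Applying (B3) for $\mathbb Q^{-\psi}$ to it gives
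$$\int|v|^2e^\psi w\le\frac Cn\int|\bar\partial f+v\,\bar\partial\psi|^2e^\psi w.$$
For small $\kappa$ the term containing $v$ is absorbed into the left side. ∎

**Lemma 3.** *Let $D$ be compact and $U\subset L$ an open neighbourhood of it. Let $\mathbb Q,\mathbb Q'$ be filled, possibly with different numbers of points. If $w'=|G|^2w$ on $U$, with $G=G_n$ holomorphic on $U$, then $d_D(\mathbb Q,\mathbb Q')\le Ce^{-c\sqrt n}$.*

*Proof.* Let $\Pi$ be the projection in $L^2(\Omega)$ with kernel $\mathsf K$. Let $\Pi'$ be the projection with kernel $\mathsf K'$, conjugated by the phase that equals $G/|G|$ on $U$ and $1$ elsewhere. This conjugation does not change the process. On $U$, each function in the range of $\Pi'$ has the form $\sqrt w\,h$ with $h$ holomorphic.

Choose real $\psi_0,\chi\in C_c^\infty(U)$ with $\psi_0=1$ on $D$ and $\chi=1$ near the support of $\psi_0$. Apply (B5) to $f=\chi h$ and $\psi=c\sqrt n\,\psi_0$. Since $\psi=0$ on the support of $\bar\partial f$, we get, in operator norm,
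$$\|1_D\Pi'-1_D\Pi\chi\Pi'\|\le Ce^{-c\sqrt n}.$$
By symmetry the same holds with $\Pi$ and $\Pi'$ exchanged. So $T'=1_D\Pi'1_D$ is close to $1_D\Pi\chi\Pi'1_D$, and $T=1_D\Pi1_D$ is close to the adjoint of this operator. As $T$ and $T'$ are self-adjoint, $\|T-T'\|\le Ce^{-c\sqrt n}$.

To pass to total variation we dilate to projections, cf. [29]. Let $N\subset L^2(D)$ be the sum of the ranges of $T$ and $T'$, with orthonormal basis $e_1,\dots,e_d$, where $d\le2n$. The map
$$\mathcal J=\sqrt T\oplus\sqrt{1-T}:\ N\to L^2(D)\oplus N\cong L^2(D\sqcup\{1,\dots,d\})$$
is an isometry, and $\mathcal J\mathcal J^*$ compresses to $T$ on $L^2(D)$. Let $\Psi$ be the normalised Slater determinant of $\mathcal Je_1,\dots,\mathcal Je_d$. Then $|\Psi|^2$ defines a determinantal process whose restriction to $D$ is that of $\mathbb Q$. Define $\mathcal J'$ and $\Psi'$ likewise.

Replace the factors of $\Psi$ one at a time, and use $\|\sqrt S-\sqrt{S'}\|\le\|S-S'\|^{1/2}$ for positive operators. This gives
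$$d_D(\mathbb Q,\mathbb Q')\le\|\Psi-\Psi'\|\le d\,\|\mathcal J-\mathcal J'\|\le2n\sqrt{2\|T-T'\|}.\qquad∎$$

The next statement is known for fixed potentials and test functions [10,11]. We need it for filled sequences and on shrinking scales.

**Lemma 4.** *Let $\mathbb Q$ be filled.*

*(i) For $z'\in\bar\Omega_0$ and $f\in\mathcal H$,*
$$\int_{\Omega_0}e^{c\sqrt n|z-z'|}|\mathsf K(z,z')|^2d^2z\le Cn,\qquad\operatorname{Var}X(f)\le C\|f\|_\nabla^2.\tag{B6}$$

*(ii) Let $u_n\to u$ in $C^2$ be real, with supports in a fixed compact set. Suppose $f_n(z)=u_n((z-z_0)/r)$ is supported in $\Omega_0$, where $r\le1$ and $r\sqrt n\to\infty$. Then*
$$\mathbb Ee^{t\hat X(f_n)}\to e^{t^2\|u\|_\nabla^2/2}\qquad(t\in\mathbb R).$$

*Proof.* (i) Put $H(z)=\partial\varphi(z')(z-z')$ and $\mathcal R=\varphi-\varphi(z')-2\operatorname{Re}H$. Let $\theta_n$ be a standard radial mollifier of radius $n^{-1/2}$ centred at $z'$. On its support, $\mathcal R=O(1)$ and $\nabla\mathcal R=O(\sqrt n)$. Consider
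$$f=\theta_ne^{\varphi-\bar H}=e^{\varphi(z')}\theta_ne^{H+\mathcal R}.$$
The mean value property gives $\int p\bar fw=p(z')$ for all polynomials $p$, so $Pf=K(\cdot,z')$. Direct computation gives
$$w(z')\|f\|_w^2\le Cn,\qquad w(z')\|\bar\partial f\|_w^2\le Cn^2.$$
In particular $\rho(z')\le Cn$. Now apply (B5) with $\psi=c\chi(z)\sqrt{1+n|z-z'|^2}$, where $c$ is small and $\chi$ is a cutoff supported in $L$ and equal to $1$ near $\bar\Omega_0$. Since $\psi$ is bounded on the support of $f$, the first bound in (B6) follows.

For real $f\in C_c^1(\Omega_0)$, apply (B3) to $fp_j$, where the $p_j$ are the orthonormal polynomials. By (B1),
$$\operatorname{Var}X(f)\le\int|\nabla f|^2\frac{\rho}{\Delta\varphi}.\tag{B7}$$
This gives the second bound, which extends to $\mathcal H$ by density.

(ii) Take any $z_n\in\bar\Omega_0$. Put $\lambda=n\Delta V(z_n)/4$, $z=z_n+\zeta/\sqrt\lambda$ and $d\nu=e^{-|\zeta|^2}d^2\zeta/\pi$. Fix $R\ge1$. On $|\zeta|<R+2$ we have $\Delta_\zeta\varphi=4+o(1)$. Subtracting the logarithmic potential of the error, we find a holomorphic $H$ with
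$$w\,d^2z=(1+o(1))\,|e^{-H}|^2d\nu.$$

Let $k=e^{-H}K(\cdot,z_n)/\sqrt{K(z_n,z_n)}$, so that $|k(0)|^2=(1+o(1))\pi\rho(z_n)/\lambda$. Apply (B3) to $f=\chi_Re^H$, where $\chi_R$ cuts off between $|\zeta|=R$ and $R+1$. We obtain $\|Pf\|_w\le1+o(1)$ and $\|f-Pf\|_w\le Ce^{-R^2/2}$. By the mean value property, $e^{-H}Pf=1+O(e^{-R^2/2})$ at $\zeta=0$. The extremal property of $K$ then yields
$$|k(0)|\ge1-Ce^{-R^2/2}-o(1).$$
On the other hand,
$$\int_{|\zeta|<R}|k-k(0)|^2d\nu+(1-e^{-R^2})|k(0)|^2=\int_{|\zeta|<R}|k|^2d\nu\le1+o(1).$$

Let $n\to\infty$ and then $R\to\infty$. It follows, uniformly in $z_n$, that $\pi\rho(z_n)/\lambda\to1$. It also follows that the probability measure $|\mathsf K(z,z_n)|^2d^2z/\rho(z_n)$, written in $\zeta$, tends to $\nu$ in total variation.

Hence (B7) gives $\limsup\operatorname{Var}X(f_n)\le\|u\|_\nabla^2$. For the lower bound, restrict the double integral in (B1) to base points $z_n\in\operatorname{supp}f_n$ and to $|\zeta|<R$. There
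$$f_n(z)-f_n(z_n)=\nabla f_n(z_n)\cdot\zeta/\sqrt\lambda+O\big(R^2/(nr^2)\big).$$
The support has area $O(r^2)$, so the remainder contributes $O_R(1/(r\sqrt n))$. Each real coordinate has variance $1/2$ under $\nu$. Letting $R\to\infty$ after $n$ therefore gives $\operatorname{Var}X(f_n)\to\|u\|_\nabla^2$.

Since $\|f_n\|_{C^2}=o(n)$, the same limit holds under $\mathbb Q^{tf_n}$, locally uniformly in $t$. Integrating (B2) twice finishes the proof. ∎

### 2. Ensembles with Mirror Charges

**Proposition 5.** *For every admissible $\mathbb P$ there is a filled sequence $\mathbb Q$ such that*
$$w=|G|^2e^{-nV+g_n},\qquad d_{\bar\Omega_0}(\mathbb P,\mathbb Q)\le Ce^{-c\sqrt n},$$
*where $G=G_n$ is holomorphic and has no zeros in $\Omega$.*

*Proof.* Let $\mathbb P_*$ denote a conditional law (1). If $\iota=0$, it is itself a polynomial ensemble, and only Steps 2 and 4 are needed.

*Step 1: the mean field.* Put $\tau(z)=(z-i)/(z+i)$, so that $|\tau|\le q<1$ on $\Omega$. Let $S=(S_k)_{k\ge1}\in\ell^2$ with $S_k=X(\tau^k)/\sqrt k$. From
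$$|z-\bar z'|=\tfrac12|z+i|\,|z'+i|\,\big|1-\tau(z)\overline{\tau(z')}\big|$$
and the series of the logarithm, we get
$$\prod_{j,l}|z_j-\bar z_l|=2^{-M^2}e^{-\|S\|^2}\prod_j|z_j+i|^{2M}.$$

Among the polynomials of degree less than $M$, those divisible by $(z+i)^k$ have codimension at most $k$. Multiplication by $\tau^k$ maps them to polynomials of the same degree. So $(1-P)\tau^kP$ has rank at most $k$ and norm at most $q^k$. By (B1), for *every* polynomial ensemble on $\Omega$,
$$\mathbb E|S_k-\mathbb ES_k|^2\le q^{2k}.\tag{B8}$$

Write $(m,S)=\operatorname{Re}\sum_k\bar m_kS_k$. For $m\in\ell^2$ let $\mathbb Q_m$ have the weight
$$|F|^2|z+i|^{2M}\exp\Big(-nV+g_n-2\operatorname{Re}\sum_k\bar m_k\tau^k/\sqrt k\Big).$$
Since $S$ is bounded, the function $\|m\|^2+\log\mathbb E_{\mathbb Q_0}e^{-2(m,S)}$ is differentiable, convex and coercive. At its minimiser, $m=\mathbb E_{\mathbb Q_m}S$. Write $\mathbb Q_*$ for this $\mathbb Q_m$.

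Because $|m_k|\le nq^k$, the ensemble $\mathbb Q_*$ is $A$-regular, with $A$ independent of the conditioning. Its weight has the stated form. Completing the square, and using Jensen's inequality with (B8), we find
$$d\mathbb P_*=Z^{-1}e^{-\|S-m\|^2}d\mathbb Q_*,\qquad Z\ge e^{-q^2/(1-q^2)}.\tag{B9}$$

*Step 2: typical conditionings give filled ensembles.* Choose finitely many discs $B_l\subset\Omega$ such that every disc of radius $\delta$ in $\Omega$ contains one of them. Call the conditioning *typical* if, with $\mathbb P_*$-probability at least $1/2$, no $B_l$ is empty. By (H2) and Markov's inequality, atypical conditionings have probability $O(e^{-c\sqrt n})$. For typical ones, (B9) gives
$$\int_{B_l}\rho\ge\mathbb Q_*(B_l\text{ is not empty})\ge Z/2.$$
Hence $\mathbb Q_*$ is filled, uniformly over typical conditionings.

*Step 3: removing the quadratic term.* Fix a typical conditioning. Let $\xi_k$ be independent complex Gaussians with $\mathbb E|\xi_k|^2=1$, and put $h_\xi=2\operatorname{Re}\sum_k\bar\xi_k\tau^k/\sqrt k$. With centring under $\mathbb Q_*$,
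$$e^{-\|S-m\|^2}=\mathbb E_\xi\,e^{i\hat X(h_\xi)}.$$
Put $\Lambda=C\sum_kk^2q^k|\xi_k|$ and $h=h_\xi/\Lambda$. For large $C$ we have $\|h\|_{C^2}\le1$, and (B8) gives $\operatorname{Var}X(h)\le1$ in every polynomial ensemble on $\Omega$. The variable $\Lambda$ has a Gaussian tail.

For $E\in\mathcal F_{\bar\Omega_0}$ consider the entire function
$$\Xi(t)=\mathbb E_{\mathbb Q_*}\big[(1_E-\mathbb Q_*(E))\,e^{t\hat X(h)}\big].$$
By (B2), $|\Xi(t)|\le e^{(\operatorname{Re}t)^2/2}$. Let $R=\varepsilon n^{1/4}$ with $\varepsilon\le1$. For real $|t|\le R$, Lemma 3 applies to $\mathbb Q_*$ and $\mathbb Q_*^{th}$, since $h$ is the real part of a holomorphic function. It gives
$$|\Xi(t)|=\big|\mathbb Q_*^{th}(E)-\mathbb Q_*(E)\big|\ \mathbb E_{\mathbb Q_*}e^{t\hat X(h)}\le Ce^{R^2/2-c\sqrt n}.$$

Consider the upper half-disc of radius $R$. Seen from $i\Lambda$ with $\Lambda\le R/2$, its diameter has harmonic measure $1-\frac4\pi\arctan(\Lambda/R)>1/3$. The two-constants theorem yields $|\Xi(i\Lambda)|\le Ce^{R^2/2-c\sqrt n/3}$. For small $\varepsilon$ this is at most $Ce^{-c\sqrt n/4}$.

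The event $\Lambda>R/2$ has probability at most $Ce^{-c'\sqrt n}$, and on it we use $|\Xi(i\Lambda)|\le1$. With a new constant $c$, we conclude
$$|\mathbb P_*(E)-\mathbb Q_*(E)|=Z^{-1}|\mathbb E_\xi\,\Xi(i\Lambda)|\le Ce^{-c\sqrt n}.$$

*Step 4: removing the conditioning.* By Lemma 3, the ensembles $\mathbb Q_*$ from any two typical conditionings are within $Ce^{-c\sqrt n}$ of each other on $\bar\Omega_0$. For each $n$ choose one of them as $\mathbb Q$, and average over the conditioning. ∎

Apply the proposition to both $\mathbb P$ and $\mathbb P'$. As $\mathcal B$ is simply connected, $V-V'$ is the real part of a holomorphic function. The two weights are thus related by
$$w'=|G|^2e^{\delta_n}w\ \text{ on }\Omega,\qquad\delta_n=g_n'-g_n\to\alpha\log y\ \text{ in }C^2(\bar\Omega),\tag{B10}$$
with $G$ holomorphic. When $\delta_n=0$, Lemma 3 completes the proof of **Theorem 1**.

## Appendix C: Distance between the Symmetry Classes

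Let $\mathbb Q$ be the ensemble attached to $\mathbb P$ by Proposition 5. Unless stated otherwise, expectations and centring refer to $\mathbb Q$.

### 1. Shrinking Discs

Let $D=B(z_0,r)$ with $r\to0$ and $r\sqrt n\to\infty$, and choose $\Omega_0\ni z_0$. Subtract from $\delta_n$ a harmonic polynomial of degree at most two, so that the difference $q_n$ has the second-order Taylor polynomial
$$\tfrac14\Delta\delta_n(z_0)\,(|z-z_0|^2-r^2)$$
at $z_0$. Then $|q_n(z)|\le C(r^2+|z-z_0|^2)$ on $\Omega_0$, and
$$r^{-2}q_n(z_0+r\zeta)\to u(\zeta)=\frac{\alpha}{4y_0^2}(1-|\zeta|^2)\quad\text{in }C^2_{\rm loc}.$$
Let $\chi\in C_c^\infty(\Omega_0)$ equal $1$ near $z_0$. Apply (B10) and Lemma 3 on a fixed small disc. This lets us replace $\mathbb P,\mathbb P'$ by $\mathbb Q,\mathbb Q^{\chi q_n}$, at a cost $Ce^{-c\sqrt n}=o(r^2)$.

Fix $\varepsilon>0$. Choose a smooth cutoff $\chi_\varepsilon$ that equals $1$ on $|\zeta|\le1+\varepsilon$, vanishes for $|\zeta|\ge1+2\varepsilon$, and has gradient $O(1/\varepsilon)$. Split
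$$\chi q_n=f_n+e_n,\qquad f_n=\chi_\varepsilon\big((z-z_0)/r\big)\,q_n.$$

We first discard $e_n$. Consider a determinantal process with a projection kernel $\mathsf K$. By [30, Thm. 1], it can be coupled with its reduced Palm process at $z$ so that the latter arises by deleting one point, whose density is $|\mathsf K(z,\cdot)|^2/\rho(z)$. Since $e_n=0$ on $D$, Campbell's formula gives, for $E\in\mathcal F_D$,
$$|\operatorname{Cov}(1_E,X(e_n))|\le\int_{z'\in D}\int_{z\in\Omega_0}|e_n(z)|\,|\mathsf K(z,z')|^2.$$
Where the integrand is nonzero, $|z-z'|\ge\varepsilon r$, and so $|e_n(z)|\le C_\varepsilon r^{-2}|z-z'|^4$. By (B6), $\int_{\Omega_0}|z-z'|^4|\mathsf K(z,z')|^2d^2z\le C/n$. The covariance is therefore at most $C_\varepsilon/n$.

This bound holds uniformly for the filled ensembles $\mathbb Q^{f_n+te_n}$, $0\le t\le1$. The covariance is the $t$-derivative of the probability of $E$, so
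$$d_D(\mathbb Q^{\chi q_n},\mathbb Q^{f_n})\le C_\varepsilon/n=o(r^2).$$

Put $Z_n=\hat X(f_n)/r^2$. By Lemma 4(ii), $Z_n$ has bounded exponential moments and tends to a centred Gaussian of variance $\|\chi_\varepsilon u\|_\nabla^2$. Consequently $d\mathbb Q^{f_n}/d\mathbb Q=1+r^2Z_n+O(r^4)$ in $L^1$, and
$$d_D(\mathbb Q,\mathbb Q^{f_n})=\frac{r^2}2\,\mathbb E\big|\mathbb E[Z_n|\mathcal F_D]\big|+O(r^4).$$

The function $u_*=u\,1_{|\zeta|<1}$ satisfies
$$\|\chi_\varepsilon u-u_*\|_\nabla^2=O(\varepsilon),\qquad\|u_*\|_\nabla^2=\frac{\alpha^2}{32y_0^4}.$$
By (B6) and the scale invariance of $\|\cdot\|_\nabla$, the variable $Z_n$ lies within $O(\sqrt\varepsilon)+o(1)$ in $L^2$ of $\hat X(u_*((\cdot-z_0)/r))$, which is $\mathcal F_D$-measurable. Up to this error the conditional expectation can be dropped. Letting $n\to\infty$ and then $\varepsilon\to0$, we obtain
$$r^{-2}d_D(\mathbb P,\mathbb P')\to\frac12\sqrt{\frac2\pi}\,\|u_*\|_\nabla=\frac{|\alpha|}{8\sqrt\pi\,y_0^2}.$$
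This is (2). The proof applies equally along subsequences.

For the microscopic scale, put $\beta_n(R)=n\,d_{B(z_0,R/\sqrt n)}(\mathbb P,\mathbb P')\le n$. Suppose that $\beta_n(R)\to\infty$ along a subsequence. Then (2) with $r=\beta_n^{1/4}/\sqrt n$, and monotonicity in the window, give $\beta_n\le C\beta_n^{1/2}$, a contradiction.

Finally, let $\alpha\ne0$, and suppose that $\liminf_n\beta_n(R_k)=0$ for some $R_k\to\infty$. Choose increasing $n_k$ with $R_k/\sqrt{n_k}\to0$ and $\beta_{n_k}(R_k)\le1$. This contradicts (2), and **Theorem 2** is proved.

### 2. Macroscopic Windows

The holes of $D$ lie in $\mathcal B$, because $\mathcal B$ is simply connected. Choose $\Omega_0$ to contain $\bar D$ and its holes. Then $\omega_j\in\mathcal H$, and $\Gamma_{jk}=\langle\omega_j,\omega_k\rangle$ is positive definite, with $\Gamma_{0j}=0$ for $j\ge1$.

Let $\chi\in C_c^\infty(\Omega_0)$ equal $1$ near $\bar D$ and its holes, and put $g=\chi\log y$. Integration by parts gives $b_j=\langle g,\omega_j\rangle$. By (B10) and Lemma 3,
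$$d_D(\mathbb P,\mathbb Q)+d_D(\mathbb P',\mathbb Q^{\chi\delta_n})\to0.\tag{C1}$$
Since $|X(\omega_j)|\le Cn$, Proposition 5 also shows that centring $Y$ under $\mathbb Q$ instead of $\mathbb P$ changes it by $o(1)$.

*Step 1: tilts that cannot be seen from $D$.* Let $\mathcal K\subset\mathcal H$ be the space of functions harmonic in $D$, which is the orthogonal complement of $H_0^1(D)$. Let $\mathcal K_0$ consist of the functions in $C_c^\infty(\Omega_0)$ that are harmonic near $\bar D$.

We claim that $\mathcal K_0$ is dense in $\mathcal K$. Let $h$ be the Green potential in $\Omega_0$ of a function in $C_c^\infty(\Omega_0\setminus\bar D)$. If $h_l\in C_c^\infty(\Omega_0)$ tend to $h$ in $\mathcal H$, then so do $\chi h+(1-\chi)h_l\in\mathcal K_0$. A function orthogonal to $\mathcal K_0$ is thus orthogonal to all such $h$, and vanishes almost everywhere outside $\bar D$. As $D$ is Lipschitz, it lies in $H_0^1(D)$. This proves the claim.

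Now put
$$\mathcal N=\{h\in\mathcal K:\ \langle h,\omega_j\rangle\in\mathbb Z\text{ for }1\le j\le J\}.$$
The continuous map $h\mapsto(\langle h,\omega_j\rangle)_{j\ge1}$ sends $\mathcal K$, and hence its dense subspace $\mathcal K_0$, onto $\mathbb R^J$. Approximations in $\mathcal K_0$ can therefore be corrected so that these $J$ numbers are exact. So $\mathcal N\cap\mathcal K_0$ is dense in $\mathcal N$.

For $h\in\mathcal N\cap\mathcal K_0$ we have
$$\int_{D_j}\Delta h=-4\pi\langle h,\omega_j\rangle\in4\pi\mathbb Z.$$
On a thin neighbourhood of $\bar D$, the periods of the harmonic conjugate $h^*$ are integer combinations of these numbers. Hence $G=e^{(h+ih^*)/2}$ is single-valued there, and $e^h=|G|^2$. Lemma 3 gives
$$d_D(\mathbb Q^{f+h},\mathbb Q^f)\to0\qquad\text{for }f\in C_c^\infty(\Omega_0),\ h\in\mathcal N\cap\mathcal K_0.\tag{C2}$$

*Step 2: the limit of an arbitrary event.* Let $E_n\in\mathcal F_D$. By Lemma 4 and density, $(\hat X(f))_{f\in\mathcal H}$ converges in finite-dimensional distributions to the centred Gaussian process $\mathcal G$ with covariance $\langle\cdot,\cdot\rangle$.

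Every subsequence has a further subsequence along which $(1_{E_n},\hat X)$ converges jointly to some $(I,\mathcal G)$. This follows from a diagonal argument on a countable dense subset of $\mathcal H$, together with (B6). We work along such a subsequence, and define the continuous function
$$\Phi(f)=\mathbb E\big[I\,e^{\mathcal G(f)-\|f\|_\nabla^2/2}\big],\qquad f\in\mathcal H.$$

Let $f_n\to f$ in $C^2$, with supports in a fixed compact subset of $\Omega_0$. Lemma 4(ii) makes $e^{\hat X(f_n)}$ uniformly integrable, so $\mathbb Q^{f_n}(E_n)\to\Phi(f)$. From (C1), (C2) and continuity we obtain
$$\mathbb P(E_n)\to\Phi(0),\qquad\mathbb P'(E_n)\to\Phi(\alpha g),\qquad\Phi(f+h)=\Phi(f)\quad(f\in\mathcal H,\ h\in\mathcal N).\tag{C3}$$

Put $p(t)=\mathbb E[I\,|\,(\mathcal G(\omega_j))_j=t]\in[0,1]$. For $v\in\mathbb R^{J+1}$ let $f_v=\sum_j(\Gamma^{-1}v)_j\omega_j$, so that $\langle f_v,\omega_j\rangle=v_j$. Then
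$$\Phi(f_v)=\int p(t)\gamma(t-v)\,dt.$$
For $k\in\{0\}\times\mathbb Z^J$ we have $f_k\in\mathcal N$. By (C3), $p*\gamma$ is periodic under this lattice. Convolution with a Gaussian is injective on bounded functions, so $p$ itself is periodic almost everywhere.

The function $g-f_b$ is orthogonal to every $\omega_j$. It is harmonic in $D$, because $\omega_0$ has coefficient $1$ in $f_b$. So $\alpha(g-f_b)\in\mathcal N$, and $\Phi(\alpha g)=\Phi(f_{\alpha b})$. With $\mathcal C=\mathbb R\times[0,1]^J$ we arrive at
$$\mathbb P(E_n)\to\int_{\mathcal C}p(t)\,\Theta(t)\,dt,\qquad\mathbb P'(E_n)\to\int_{\mathcal C}p(t)\,\Theta(t-\alpha b)\,dt.\tag{C4}$$

*Step 3: conclusion.* Since $\Theta>0$, either limit in (C4) vanishes exactly when $p=0$ almost everywhere. This proves mutual contiguity. Since $0\le p\le1$, (C4) also bounds $\limsup d_D$ by the right side of (3), which settles (3) for $\alpha=0$.

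Put $\ell(t)=\Theta(t-\alpha b)/\Theta(t)$. The statistic $X(\omega_0)$ is $\mathcal F_D$-measurable. For $j\ge1$, $X(\omega_j)$ differs from an $\mathcal F_D$-measurable variable by an integer, the number of points in $\bar D_j$. By periodicity, $\ell(Y)$ is $\mathcal F_D$-measurable.

For $\alpha\ne0$ the function $\ell$ is strictly monotone in $t_0$, so $\{\ell=1\}$ is a null set. The choice $E_n=\{\ell(Y)>1\}$ then gives $p=1_{\{\ell>1\}}$, which attains the bound. This proves (3).

Finally, fix $R$ and consider events $E_n\in\mathcal F_D$ contained in $\{\ell(Y)\le R\}$. Along the subsequences of Step 2, weak convergence of bounded variables gives
$$\mathbb E_{\mathbb P}[1_{E_n}\ell(Y)]\to\int_{\mathcal C}p\,\ell\,\Theta=\lim\mathbb P'(E_n).$$
The events were arbitrary. Hence, on $\mathcal F_D$, the measure $\mathbb P'-\ell(Y)\mathbb P$ restricted to $\{\ell(Y)\le R\}$ tends to zero in total variation. As $\ell(Y)$ is tight under $\mathbb P$, letting $R\to\infty$ gives (4).

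For $J=0$, (3) is the distance between two Gaussians of variance $\sigma^2$ whose means differ by $\alpha\sigma^2$. It equals $\operatorname{erf}(|\alpha|\sigma/\sqrt8)$, which completes the proof of **Theorem 3**.
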